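# GLOBAL OPTIMALITY VIA COARSE-TO-FINE QUANTILE ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile assignment trains a generator by alternating regression with an optimal matching of the data to a latent lattice. The objective is non-convex, and its existing guarantee is stationarity. We prove a global guarantee in the regime where the generator has to fold: the latent dimension $d$ is less than half the dimension $m$ of the data. Latent jitter of width $h$ limits the generator to about $K=h^{-d}$ degrees of freedom, so that its loss on regular data is at least of order $K^{-2/m}$. For a density bounded above and below on a convex body, we show that when $h$ is reduced geometrically, *every* sequence of local minimizers reached by descent attains this order. Each is therefore within a constant factor of the global minimum. The proof shows that local minimality forces the assignment to be a function of bounded variation, up to an error $K^{-1/m}$. We obtain the same rate for finite data sets of covering dimension $m$, without convexity, using $O(n\log K)$ pair exchanges. In that setting we also show that both the schedule and a non-infinitesimal local move are needed.

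## 1 INTRODUCTION

NeuroSQL (Anonymous, 2027) learns a generator without an encoder or a discriminator. Building on Bodelet et al. (2026), it matches the observations bijectively to a fixed lattice of latent points, regresses on the matched pairs, and repeats. Its authors show that this is descent on an exact Wasserstein distance and that it approaches stationarity. They leave open global optimality, the accuracy of samples drawn from the continuous prior, and the effect of replacing exact assignment by local reassignments.

These questions are hardest when the latent space is small, as in their image experiments with $d=3$ and $d=4$. A $d$-dimensional surface must then fold until it fills a set of higher dimension, while keeping neighboring latent points on similar observations. Stationarity does not imply this, since an unfolded surface through the middle of the data can be stationary. Bounds for freely moving point clouds (Mérigot et al., 2021) do not imply it either, because they ignore the latent geometry. That work names parametrized generators, even linear ones, as a next problem. Appendix B discusses further related work.

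We study the objective with the latent jitter that NeuroSQL uses in practice, and we lower the jitter in stages. We prove the following.

- **Global optimality up to a constant (Theorem 1).** In the population problem on a convex body, every local minimizer reached in this way has the optimal order of loss. The initialization and the descent method are arbitrary, and the neighborhoods defining local minimality may be arbitrarily small. The bound applies to fresh draws from the prior.
- **Regularity of local minimizers (Proposition 2).** A locally optimal assignment is already ordered at latent scales much finer than the jitter.
- **A finite-sample counterpart (Theorem 2).** For curved or clustered data, the same rate follows from optimality under pair exchanges involving one latent tile at a time. Such assignments are found in polynomial time.

To our knowledge, these are the first rate-optimal guarantees for local descent on an exact Wasserstein objective with a generator of limited resolution and of lower dimension than the data.

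## 2 QUANTILE ASSIGNMENT WITH JITTER

### 2.1 Background

Let $\mu$ be a compactly supported distribution on $\mathbb R^p$. The prior $P_Z$ is uniform on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. A Gaussian draw is converted to this prior by applying the normal distribution function to each coordinate.

An *assignment* is a coupling $\gamma$ of $\mu$ and $P_Z$. We write $(X,Q)\sim\gamma$ and $\bar x(q)=\mathbb E[X\mid Q=q]$. There are two settings.

- In the **population problem**, all couplings are allowed.
- In the **sample problem**, $\mu$ is the empirical measure of $X_1,\dots,X_n$ with $n=L^d$. The torus is divided into $n$ cubes of side $1/L$, called *sites*. Only permutations are allowed: $\pi$ pairs $X_i$ with a uniform point of site $\pi(i)$.

### 2.2 Latent resolution

Let $U$ be uniform on $[-\frac12,\frac12]^d$ and independent of $(X,Q)$. For $0<h\le1$ and a generator $G\in L^2(\mathbb T;\mathbb R^p)$, define

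$$\mathcal L_h(G,\gamma)=\mathbb E\,|X-G(Q+hU)|^2,$$

together with the reduced objectives

$$\bar{\mathcal L}_h(G)=\min_\gamma\mathcal L_h(G,\gamma),\qquad F_h(\gamma)=\min_G\mathcal L_h(G,\gamma).$$

The averaging operator $A_hG(q)=\mathbb E\,G(q+hU)$ is a self-adjoint contraction of $L^2$, and its range consists of continuous functions. Expanding the square gives

$$\begin{aligned}\mathcal L_h(G,\gamma)&=\mathbb E|X|^2-2\langle\bar x,A_hG\rangle+\|G\|^2\\&=\mathbb E|X-A_hG(Q)|^2+\|G\|^2-\|A_hG\|^2\\&=F_h(\gamma)+\|G-A_h\bar x\|^2 .\end{aligned}\tag{1}$$

The assignment step is thus exact quadratic transport to the averaged outputs $A_hG$. The regression step returns $G_\gamma=A_h\bar x$. Since $Q+hU\sim P_Z$, the loss controls the error of fresh samples:

$$W_2^2(\mu,G_\#P_Z)\le\mathcal L_h(G,\gamma).\tag{2}$$

At training resolutions we take $1/h$ to be an integer, which divides $L$ in the sample problem. The torus is then partitioned into $K=h^{-d}$ cubes of side $h$, called *tiles*. For a tile $P$, we denote by $\lambda P$ the concentric cube of side $\lambda h$. For data of dimension $m$ we put

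$$\delta=K^{-1/m}=h^{d/m}.$$

### 2.3 Training algorithm

**Algorithm 1: Coarse-to-fine quantile assignment**

> **Require:** an integer $M\ge2$ and any assignment $\gamma_0$. Set $h_0=1$.
>
> **for** $j=1,2,\dots$ **do**
> 1. Set $h_j=M^{-j}$ and refit the generator on $\gamma_{j-1}$.
> 2. Apply any steps that do not increase $\mathcal L_{h_j}$, and stop at a locally optimal pair $(G_j,\gamma_j)$.

In Section 3, "locally optimal" means that $G_j$ is a local minimizer of $\bar{\mathcal L}_{h_j}$ in $L^2$ and $\gamma_j$ is an optimal assignment for it. Section 4 gives the finite-sample meaning. The only property of the descent that we use is

$$\mathcal L_{h_j}(G_j,\gamma_j)\le F_{h_j}(\gamma_{j-1}).\tag{3}$$

In particular, a stage may rearrange all the data and need not preserve the coarse structure found earlier.

## 3 THEORETICAL ANALYSIS

Proofs are in Appendix A.

**Assumption 1 (Population).** *The measure $\mu$ is supported on a compact convex set $\Omega$ of dimension $m>2d$. Its density with respect to $m$-dimensional volume on $\Omega$ is bounded above and away from zero.*

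Under this assumption, constants depend only on $d$, the shape of $\Omega$ and the density bounds.

### 3.1 The best possible loss

**Proposition 1 (Lower bound).** *In either setting, suppose that every ball of radius $r$ has $\mu$-mass at most $1/(2K)$. Then $\mathcal L_h(G,\gamma)\ge r^2/2$ for all $G$ and $\gamma$. In particular, $\min\bar{\mathcal L}_h\ge c\,\delta^2$ under Assumption 1.*

### 3.2 Local minimizers are regular

A small loss at resolution $h$ does not by itself help at finer resolutions. The data could be scrambled inside each tile, and then refitting with less jitter would gain nothing. Local minimality excludes this.

**Proposition 2 (Regularity).** *Under Assumption 1, let $G$ be a local minimizer of $\bar{\mathcal L}_h$ and let $\gamma$ be an optimal assignment for $G$. Then for every $0<\kappa\le1$,*

$$F_{\kappa h}(\gamma)\le C\Big(\kappa\,\bar{\mathcal L}_h(G)+\frac{\delta^2}{\kappa}\Big).$$

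The idea is to shift the generator by $\varepsilon e$ near one tile and follow the two Kantorovich potentials. Their first-order changes decompose the matched data on that tile as

$$\langle e,X\rangle\approx\alpha(Q)+\beta(X).$$

Local minimality limits the variation of both terms. It makes $\alpha$ a function of bounded variation in the latent variable. It also gives a Sobolev-type estimate for $\beta$ on the whole data space. The tile carries only mass $1/K$ there, so $\beta$ is constant on it up to an error of order $\delta$.

### 3.3 Global rate

**Theorem 1 (Global optimality up to a constant).** *Under Assumption 1 there are constants $M_0,C,C'$ such that, for $M\ge M_0$, every run of Algorithm 1 satisfies at every stage $j\ge1$*

$$W_2^2\big(\mu,(G_j)_\#P_Z\big)\ \le\ \bar{\mathcal L}_{h_j}(G_j)\ \le\ CM^2\,h_j^{2d/m}\ \le\ C'M^2\min_G\bar{\mathcal L}_{h_j}(G).$$

The factor does not grow with the number of stages. By Proposition 2, loss inherited from the previous stage shrinks by $C/M$, whereas the optimum shrinks only by $M^{-2d/m}$. Early mistakes are therefore forgotten when $m>2d$.

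## 4 FINITE SAMPLES AND BLOCK ASSIGNMENT

### 4.1 Tile moves

**Assumption 2 (Sample).** *The observations have diameter at most $1$, and there are $m>2d$, $N_0$ and $k$ such that:*

1. *for $0<r\le1$, the observations are covered by at most $N_0r^{-m}$ balls of radius $r$;*
2. *there are unit vectors $u_1,\dots,u_k$ with $\max_i\langle u_i,X_a-X_b\rangle\ge\frac12|X_a-X_b|$ for all $a,b$.*

The second condition always holds with $k\le3^p$: take a maximal family of normalized differences at mutual distance greater than $1$. For data on a compact smooth manifold, the size of this family is bounded in terms of dimension, volume and reach (Eftekhari & Wakin, 2015). Constants in this section depend on $d,m,N_0,k$, and not otherwise on $n$ or $p$.

Each tile contains $B=n/K$ sites. A **tile move** starts from $(G_\pi,\pi)$ and does the following:

1. It chooses a tile $P$, a direction $u_i$ and a power of two $\varepsilon\in[\delta,1]$.
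2. It adds $\varepsilon u_i\mathbf 1_{2P}$ to the generator.
3. It exchanges the observations in some disjoint pairs of sites, each pair having one site in $P$ and one outside $3P$.

A move reassigns a block of at most $2B$ observations. Given $(P,u_i,\varepsilon)$, the best exchanges solve a bipartite matching problem. We call $\pi$ **stable** if no tile move lowers $\mathcal L_h$ by more than $\delta^2/K$. In the sample problem, each stage of Algorithm 1 ends at a stable $\pi_j$, with $G_j=G_{\pi_j}$.

### 4.2 The rate for arbitrary data

**Proposition 3 (Discrete regularity).** *Under Assumption 2 there are $C$ and $\kappa_0>0$ with the following property. If $\pi$ is stable at resolution $h$, $\kappa\le\kappa_0$, and $\kappa hL$ is a positive integer, then*

$$F_{\kappa h}(\pi)\le C\kappa F_h(\pi)+C_\kappa\delta^2 .$$

**Theorem 2 (Finite samples).** *Under Assumption 2 there is $M_0$ such that, for $M\ge M_0$ and $L=M^J$, every run of Algorithm 1 satisfies*

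$$W_2^2\big(\mu,(G_j)_\#P_Z\big)\le F_{h_j}(\pi_j)\le C_M\,h_j^{2d/m},\qquad 1\le j\le J .$$

*At each stage, repeatedly applying a tile move that gains more than $\delta^2/K$, and refitting, reaches a stable assignment. This takes at most $C_MK$ moves, comprising at most $C_Mn$ pair exchanges.*

Finding a move, or certifying stability, takes $O(K\log K)$ bipartite matchings, so the procedure runs in polynomial time. If balls of radius $c\delta$ contain at most $B/2$ observations, Proposition 1 shows that the output is within a constant factor of the global minimum. For data sampled from a law $\mu_*$, the triangle inequality gives

$$W_2\big(\mu_*,(G_j)_\#P_Z\big)\le W_2(\mu_*,\mu)+C_M^{1/2}h_j^{d/m}.$$

### 4.3 What cannot be removed

**Proposition 4 (Obstructions).** *Let $L$ be even and $h\le1/16$. Each of the following occurs for a data set that satisfies part 1 of Assumption 2 for every $m\ge d$, and part 2, with $N_0$ and $k$ depending only on $d$.*

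*(a) There is a stable assignment with $F_h\ge c$.*

*(b) There is a single assignment $\pi$ such that, whenever $hL$ is even, $G_\pi$ is a strict local minimizer of $\bar{\mathcal L}_h$, $\pi$ is its unique optimal assignment, and $F_h(\pi)\ge c$.*

*(c) Every assignment has $F_h\ge ch$.*

By (a), training at the final resolution alone can fail. By (b), the schedule alone can fail on a finite sample, so tile moves cannot be replaced by infinitesimal ones. By (c), the rate in Theorem 2 is false for $m<2d$.

## 5 CONCLUSION AND LIMITATIONS

Local optimality at one resolution orders the assignment at finer ones. When $m>2d$, this is enough for coarse-to-fine descent to stay within a constant factor of the optimal rate.

The generator here is unrestricted, and its capacity is set by uniform periodic jitter. We thus treat the non-convexity of the assignment and leave aside that of a network parametrization. Theorem 1 needs convex support and does not bound the time needed to reach a local minimizer. Theorem 2 removes both restrictions, but adds a move that NeuroSQL does not use. The constants, including $M_0$, grow quickly with $m$. We do not know whether slow schedules attain the same rate, or whether a schedule is needed at all under Assumption 1.

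## REFERENCES

Anonymous. Generative model via quantile assignment. Submitted to *ICLR*, 2027.

K. U. Barthel, N. Hezel, K. Jung, and K. Schall. Improved evaluation and generation of grid layouts using distance preservation quality and linear assignment sorting. *Computer Graphics Forum*, 42, 2023.

J. Bodelet, G. Blanc, J. Shan, G. Muniz Terrera, and O. Y. Chén. Statistical quantile learning for large additive latent variable models. *JASA*, 121, 2026.

P. Bojanowski and A. Joulin. Unsupervised learning by predicting noise. *ICML*, 2017.

G. Bouchitté, C. Jimenez, and M. Rajesh. A new $L^\infty$ estimate in optimal mass transport. *Proc. AMS*, 135, 2007.

Y. Chen, M. Telgarsky, C. Zhang, B. Bailey, D. Hsu, and J. Peng. A gradual, semi-discrete approach to generative network training via explicit Wasserstein minimization. arXiv:1906.03471, 2019.

E. Cinti, J. Serra, and E. Valdinoci. Quantitative flatness results and BV-estimates for stable nonlocal minimal surfaces. *J. Differential Geometry*, 112, 2019.

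A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 172, 2023.

T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *Annals of Statistics*, 24, 1996.

A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.*, 39, 2015.

T. Kohonen. Self-organized formation of topologically correct feature maps. *Biological Cybernetics*, 43, 1982.

S. P. Luttrell. Derivation of a class of training algorithms. *IEEE Trans. Neural Networks*, 1, 1990.

Q. Mérigot, F. Santambrogio, and C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. arXiv:2106.07911, 2021.

A. No, T. Yoon, S. Kwon, and E. K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. arXiv:2102.07541, 2021.

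L. Portales, E. Cazelles, and E. Pauwels. On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744, 2024.

H. Ritter and K. Schulten. Convergence properties of Kohonen's topology conserving maps: fluctuations, stability, and dimension selection. *Biological Cybernetics*, 60, 1988.

F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

C. Vauthier, A. Korba, and Q. Mérigot. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. arXiv:2502.06525, 2025.

## A PROOFS

We write $a\lesssim b$ for $a\le Cb$, and $\operatorname{avg}_P$ for the average over tiles. Functions on $\mathbb T$ are regarded as periodic functions on $\mathbb R^d$. Propositions 2 and 3 are trivial for $h>1/11$, since then $\delta\gtrsim1$. We therefore assume $h\le1/11$ in their proofs.

The one external result we need is Kantorovich duality (Santambrogio, 2015, Chapter 1). For a continuous cost $c$ on a product of compact metric spaces, there are continuous $f,\psi$ with $f(x)+\psi(q)\le c(x,q)$ whose integrals against the marginals add up to the optimal cost.

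### A.1 Preliminaries

Fix an assignment $\gamma$. Let $X_q$ and $X'_{q'}$ be independent draws from the laws of $X$ given $Q=q$ and $Q=q'$, and put

$$D(s)=\int_{\mathbb T}\mathbb E|X_q-X'_{q+s}|^2\,dq .$$

The operator $A_h^2$ is convolution with $\varphi_h(s)=\prod_ih^{-1}(1-|s_i|/h)_+$. By (1),

$$F_h(\gamma)=\mathbb E|X|^2-\langle\bar x,\varphi_h*\bar x\rangle=\tfrac12\int\varphi_h(s)D(s)\,ds\le\tfrac12\sup_{|s|_\infty\le h}D(s).\tag{4}$$

Write $F=F_h(\gamma)$ and $y=A_hG_\gamma=\varphi_h*\bar x$. Let $c_P$ and $\sigma_P^2$ be the mean and total variance of $X$ given $Q\in11P$.

**Lemma 1.** *With constants depending only on $d$:*

*(a) $\sup_{|s|_\infty\le11h}D(s)\lesssim F$ and $\operatorname{avg}_P\sigma_P^2\lesssim F$.*

*(b) For $q,q'\in9P$, we have $|y(q)-c_P|\lesssim\sigma_P$ and $|y(q)-y(q')|\lesssim\sigma_P|q-q'|/h$.*

*Proof.* (a) By Minkowski's inequality, $\sqrt D$ is subadditive. For $|s|_\infty\le h/4$, average $D(s)\le2D(s')+2D(s-s')$ over $|s'|_\infty\le h/4$. Since $\varphi_h\gtrsim h^{-d}$ on $[-h/2,h/2]^d$, (4) gives $D(s)\lesssim F$. Subadditivity extends this to $|s|_\infty\le11h$. The second bound follows because $2\sigma_P^2$ is the mean of $\mathbb E|X_q-X'_{q'}|^2$ over $q,q'\in11P$.

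(b) We have $y-c_P=\varphi_h*(\bar x-c_P)$. The kernel is bounded by $h^{-d}$, has Lipschitz constant $\lesssim h^{-d-1}$, and is supported in $[-h,h]^d$. Finally, $\int_{11P}|\bar x-c_P|\lesssim h^d\sigma_P$. ∎

### A.2 Proof of Proposition 1

Given $(X,Q)$, the variable $Z=Q+hU$ has density at most $K$. Hence

$$\mathbb P\big(|X-G(Z)|\le r\big)\le K\int\mu\{x:|x-G(z)|\le r\}\,dz\le\tfrac12 .$$

Under Assumption 1 we may take $r=c\delta$. ∎

### A.3 Proof of Proposition 2

We have $\mathcal L_h(\cdot,\gamma)\ge\bar{\mathcal L}_h$, with equality at $G$. So $G$ is a local minimizer of the quadratic (1). This gives $G=G_\gamma$ and $\bar{\mathcal L}_h(G)=F$. In particular $y$ takes values in $\Omega$, and we identify the affine hull of $\Omega$ with $\mathbb R^m$. Note that $m\ge3$.

Let $\Gamma$ be the support of $\gamma$. By duality there are continuous $f_0,\psi_0$ such that

$$S_0(x,q)=|x-y(q)|^2-f_0(x)-\psi_0(q)$$

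is nonnegative on $\Omega\times\mathbb T$ and vanishes on $\Gamma$. The function

$$\Phi(x)=\max_q\big\{\langle x,y(q)\rangle-\tfrac12|y(q)|^2+\tfrac12\psi_0(q)\big\}$$

is convex and Lipschitz on $\mathbb R^m$, and $y(q)\in\partial\Phi(x)$ for $(x,q)\in\Gamma$. Let $T$ be a measurable selection of $\partial\Phi$. It is monotone, takes values in $\Omega$, and satisfies $y(Q)=T(X)$ almost surely. By (1), $\mathbb E|X-T(X)|^2\le F$.

**Step 1: the data near a typical tile have small diameter.** Let $\tau_P$ be the diameter of $\{x:(x,q)\in\Gamma,\ q\in9P\}$, with $9P$ taken closed. We claim that

$$\operatorname{avg}_P\tau_P^2\lesssim F.\tag{5}$$

For $R>0$ let

$$Y_R=\{y(q):(x,q)\in\Gamma,\ R\le|x-y(q)|<2R\}.$$

Take such a pair $(x,q)$. Put $\rho=|x-y(q)|$ and $z=\frac12(x+y(q))\in\Omega$. If $|x'-z|\le R/4$, monotonicity gives

$$\langle x-x',x'-T(x')\rangle\ge\langle x-x',x'-y(q)\rangle=\tfrac14\rho^2-|x'-z|^2\ge\tfrac3{16}\rho^2 .$$

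Since $|x-x'|\le3\rho/4$, it follows that $|x'-T(x')|\ge R/4$. By convexity of $\Omega$, the ball of such $x'$ has mass $\gtrsim R^m$. It lies within $5R/4$ of $y(q)$.

The balls obtained from a maximal $3R$-separated subset of $Y_R$ are disjoint. Together with the upper density bound, this gives, for each fixed $C$,

$$\mu\{\operatorname{dist}(\cdot,Y_R)\le CR\}\lesssim\mathbb P\big(|X-T(X)|\ge R/4\big).\tag{6}$$

Let $\rho_P$ be the maximum of $|x-y(q)|$ over $(x,q)\in\Gamma$ with $q\in9P$. Lemma 1(b) gives $\tau_P\lesssim\rho_P+\sigma_P$.

Suppose that $R\le\rho_P<2R$ and $\sigma_P\le R$. Then $\operatorname{dist}(c_P,Y_R)\lesssim R$. By Chebyshev's inequality, at least half the mass assigned to $P$ lies within $C\sigma_P$ of $c_P$, and hence within $C'R$ of $Y_R$. So the fraction of such tiles is at most a constant times the right side of (6). The remaining tiles have $\rho_P\le2\sigma_P$. Summing over powers of two $R$,

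$$\operatorname{avg}_P\rho_P^2\lesssim\operatorname{avg}_P\sigma_P^2+\sum_RR^2\,\mathbb P\big(|X-T(X)|\ge R/4\big)\lesssim F .$$

This proves (5).

**Step 2: perturbing one tile.** Fix a tile $P$ and a unit vector $e\in\mathbb R^m$. Let $\eta=e\mathbf 1_{4P}$ and $\chi=A_h\mathbf 1_{4P}$. Then $0\le\chi\le1$, $\chi=1$ on $3P$, and $\int\chi=\|\eta\|^2=4^d/K$.

For $\varepsilon>0$, take optimal potentials for the generator $G+\varepsilon\eta$, and put

$$S_\varepsilon(x,q)=|x-y(q)-\varepsilon\chi(q)e|^2-f_\varepsilon(x)-\psi_\varepsilon(q)\ge0 .$$

For all small $\varepsilon$, duality, (1) and local minimality give

$$\int S_\varepsilon\,d\gamma=\mathcal L_h(G+\varepsilon\eta,\gamma)-\bar{\mathcal L}_h(G+\varepsilon\eta)\le\varepsilon^2\|\eta\|^2 .$$

Set $V=(S_\varepsilon-S_0)/(2\varepsilon)$. Expanding the squares shows that

$$V(x,q)=\alpha(q)+\beta(x)-\chi(q)\langle e,x\rangle\tag{7}$$

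for continuous functions $\alpha$ and $\beta$. Moreover,

$$V\ge-\frac{S_0}{2\varepsilon}\ \text{ on }\Omega\times\mathbb T,\qquad V\ge0\ \text{ on }\Gamma,\qquad\int V\,d\gamma\lesssim\frac\varepsilon K.\tag{8}$$

For $(x,q),(x',q')\in\Gamma$, put $I=\langle x-x',y(q)-y(q')\rangle$. Then $S_0(x,q')+S_0(x',q)=2I$. Thus $I\ge0$, and both $V(x,q')$ and $V(x',q)$ are at least $-I/\varepsilon$. Subtracting each of them from $V(x,q)$ gives

$$\alpha(q)-\alpha(q')\le V(x,q)+I/\varepsilon\qquad\text{if }q,q'\in3P,\tag{9}$$

$$\beta(x)-\beta(x')\le V(x,q)+I/\varepsilon+\chi(q)|x-x'|.\tag{10}$$

**Step 3: $\alpha$ has bounded variation.** Let $|s|_\infty\le\kappa h$. We show that

$$K\int_P|\alpha(q+s)-\alpha(q)|\,dq\lesssim\kappa\tau_P+\varepsilon.\tag{11}$$

Let $a=s/N$ for an integer $N\ge1$, and write $\Delta g=g(\cdot+a)-g$. The function $\langle\Delta\bar x,\Delta y\rangle$ is an average of values of $I$, so it is nonnegative almost everywhere.

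Choose $x_0$ with $|\bar x-x_0|\le\tau_P$ almost everywhere on $9P$. The first and second derivatives of $\varphi_h$ are measures of total variation $\lesssim h^{-1}$ and $\lesssim h^{-2}$. Hence, on $7P$,

$$|\nabla y|\lesssim\tau_P/h,\qquad|\nabla^2y|\lesssim\tau_P/h^2 .$$

Take a cutoff $0\le\zeta\le1$ equal to $1$ on $3P$, supported in $5P$, with $|\nabla\zeta|\lesssim1/h$. Then $\zeta\Delta y$ has Lipschitz constant $\lesssim|a|\tau_P/h^2$. Moving the difference from $\bar x$ onto this function gives

$$\int_{3P}\langle\Delta\bar x,\Delta y\rangle\le\int\big\langle\bar x(q)-x_0,\ (\zeta\Delta y)(q-a)-(\zeta\Delta y)(q)\big\rangle\,dq\lesssim\frac{\kappa^2\tau_P^2}{N^2K}.$$

For $q\in P$, the points $q,q+a,\dots,q+s$ lie in $3P$. Apply (9) in both directions to each consecutive pair, average over the data assigned to the two points, and integrate over $q\in P$. By (8), the left side of (11) is

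$$\lesssim N\varepsilon+\frac{\kappa^2\tau_P^2}{N\varepsilon}.$$

The choice $N=1+\lfloor\kappa\tau_P/\varepsilon\rfloor$ proves (11).

**Step 4: $\beta$ is nearly constant on the data of the tile.** Let $\bar\beta$ be the volume average of $\beta$ over $\Omega$. We show that

$$\mathbb E\big[\,|\beta(X)-\bar\beta|\ \big|\ Q\in3P\big]\lesssim\delta_P+\varepsilon,\qquad\operatorname{avg}_P\delta_P^2\lesssim\delta^2,\tag{12}$$

where $\delta_P$ does not depend on $\varepsilon$ or $e$.

Put $v(x)=\mathbb E[V(X,Q)\mid X=x]$ and $w(x)=\mathbb E[\chi(Q)\mid X=x]$. These are nonnegative. By the lower density bound, $\int_\Omega v\,dx\lesssim\varepsilon/K$ and $\int_\Omega w\,dx\lesssim1/K$. By (10), for $x,x'$ outside a null set,

$$|\beta(x)-\beta(x')|\le v(x)+v(x')+\big(w(x)+w(x')\big)|x-x'|+\frac{\langle x-x',T(x)-T(x')\rangle}\varepsilon.\tag{13}$$

Let $\xi_0$ have the law of $X$ given $Q\in3P$, whose density is $\lesssim K$. Let $\xi_1$ be independent and uniform on $\Omega$, and set $\xi_t=(1-t)\xi_0+t\xi_1\in\Omega$. The density of $\xi_t$ is $\lesssim K$ for $t\le\frac12$, and $\lesssim t^{-m}$ for all $t>0$.

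Choose a power of two $t_0\in(\delta/4,\delta/2]$. Put $t_{-1}=0$ and $t_j=2^jt_0$, stopping when $t_j=1$. For $t\in[t_{j-1},t_j]$, the density of $\xi_t$ is then $\lesssim K2^{-jm}$. Define

$$I_{P,j}=\mathbb E\big\langle\xi_{t_j}-\xi_{t_{j-1}},\,T(\xi_{t_j})-T(\xi_{t_{j-1}})\big\rangle\ge0 .$$

Split $[t_{j-1},t_j]$ into $N$ equal steps and add up (13). The steps are equal vectors, so the inner products telescope. We obtain

$$\mathbb E\big|\beta(\xi_{t_j})-\beta(\xi_{t_{j-1}})\big|\lesssim(N\varepsilon+t_j)2^{-jm}+\frac{I_{P,j}}{N\varepsilon}.$$

Take $N=1+\lfloor2^{jm/2}I_{P,j}^{1/2}/\varepsilon\rfloor$ and sum over $j\ge0$. Since $\bar\beta=\mathbb E\beta(\xi_1)$, this gives the first part of (12) with

$$\delta_P=\delta+\sum_j2^{-jm/2}I_{P,j}^{1/2}.$$

Averaging over $P$ replaces the law of $\xi_0$ by $\mu$. The pair $(\xi_0,\xi_1-\xi_0)$ then has a bounded density. The integrand is nonnegative by monotonicity, so

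$$\operatorname{avg}_PI_{P,j}\lesssim t_j\int_{|z|\le\operatorname{diam}\Omega}\Big\langle z,\int_\Omega\big[T(x+t_jz)-T(x+t_{j-1}z)\big]dx\Big\rangle dz\lesssim t_j^2 .$$

The last step holds because $T$ is bounded and the two translates of $\Omega$ differ by a set of volume $\lesssim t_j$. By Minkowski's inequality and $m\ge3$,

$$(\operatorname{avg}_P\delta_P^2)^{1/2}\lesssim\delta\sum_{j\ge0}2^{j(1-m/2)}\lesssim\delta .$$

**Step 5: conclusion.** For $(x,q)\in\Gamma$ with $q\in3P$, (7) reads

$$\langle e,x\rangle=\alpha(q)+\beta(x)-V(x,q).$$

Combine (8), (11) and (12), and let $\varepsilon\to0$. Summing over an orthonormal basis of vectors $e$ gives

$$K\int_P\mathbb E|X_q-X'_{q+s}|\,dq\lesssim\kappa\tau_P+\delta_P\qquad(|s|_\infty\le\kappa h).$$

In this integral $|X_q-X'_{q+s}|\le\tau_P$. Therefore, by (5), (12) and the Cauchy–Schwarz inequality,

$$D(s)\lesssim\operatorname{avg}_P\big(\kappa\tau_P^2+\tau_P\delta_P\big)\lesssim\kappa F+\delta\sqrt F\lesssim\kappa F+\delta^2/\kappa .$$

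Now apply (4) at resolution $\kappa h$. ∎

### A.4 Proof of Theorem 1

At $h_0=1$, the constant generator $G_0=\mathbb EX$ is a global minimizer, and every assignment is optimal for it. Put $\ell_j=h_j^{-2d/m}\bar{\mathcal L}_{h_j}(G_j)$. By (3) and Proposition 2 with $\kappa=1/M$,

$$\ell_{j+1}\le CM^{2d/m-1}\ell_j+CM^{1+2d/m}.$$

Since $2d/m<1$, the right side is at most $\frac12\ell_j+CM^2$ for large $M$. As $\ell_0\le(\operatorname{diam}\Omega)^2$, we get $\ell_j\lesssim M^2$ for all $j$. The other two inequalities are (2) and Proposition 1. ∎

### A.5 Proof of Proposition 3

In this proof $q$ denotes a site, $x(q)$ its observation, and $y(q)$ the average of $y$ over the site.

**Lemma 2 (Exchanges).** *Let $\pi$ be stable, $P$ a tile, $u$ one of the $u_i$, and $\varepsilon\in[\delta,1]$ a power of two. Consider disjoint pairs of sites $(q,q')$ with $q\in P$ and $q'$ outside $3P$. Suppose that each $w=x(q')-x(q)$ satisfies*

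$$\langle u,w\rangle\ge|w|/4,\qquad\langle y(q')-y(q),w\rangle\le\varepsilon|w|/8 .$$

*Then $\sum|w|\le4(2^d+1)\varepsilon B$.*

*Proof.* Perform the corresponding tile move. The function $A_h\mathbf 1_{2P}$ equals $1$ on $P$ and $0$ outside $3P$. By (1), $n\mathcal L_h$ changes by

$$2^d\varepsilon^2B+2\sum\langle y(q')-y(q)-\varepsilon u,\,w\rangle\le2^d\varepsilon^2B-\frac\varepsilon4\sum|w| .$$

By stability, this change is at least $-\delta^2B\ge-\varepsilon^2B$. ∎

**Step 1: outliers carry little loss.** Call a site $q\in P$ an *outlier* if $|x(q)-c_P|>\Lambda\sigma_P$, where $\Lambda=\Lambda(d)$ is large. We claim that

$$\frac1n\sum_P\ \sum_{\text{outliers }q\in P}|x(q)-c_P|^2\lesssim\delta^2.\tag{14}$$

For each tile choose an observation $a_P$ with $|a_P-c_P|\le\sigma_P$. Fix a power of two $R\in[\Lambda\delta,1]$, and consider the outliers with $R\le|x(q)-c_P|<2R$. Their tiles have $\sigma_P<2R/\Lambda$. Give each such outlier a *type*, consisting of:

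- a ball containing $a_P$, from a fixed cover of the observations by at most $N_0(\Lambda/R)^m$ balls of radius $R/\Lambda$;
- an index $i$ with $\langle u_i,x(q)-a_P\rangle\ge\frac12|x(q)-a_P|$.

There are $\lesssim R^{-m}$ types.

Suppose that one type contains at least $(3^d+1)B$ outliers, and let $P$ be the tile of one of them. At least $B$ of them lie outside $3P$. By Chebyshev's inequality, at least $B/2$ sites $q\in P$ have $|x(q)-c_P|\le C(d)\sigma_P$. Pair these sites with distinct outliers $q'$ of the given type outside $3P$.

Let $P'$ be the tile of $q'$. By Lemma 1(b), the points $x(q),y(q),y(q'),a_{P'},c_{P'}$ are within $C_1R/\Lambda$ of one another, with $C_1=C_1(d)\ge1$. For large $\Lambda$ it follows that $|w|\ge R/2$ and $\langle u_i,w\rangle\ge|w|/4$.

Let $\varepsilon$ be the power of two in $[8C_1R/\Lambda,16C_1R/\Lambda)$. It lies in $[\delta,1]$ when $\Lambda\ge16C_1$. Lemma 2 then gives

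$$RB/4\le64(2^d+1)C_1RB/\Lambda,$$

which is false for large $\Lambda$.

Hence there are $\lesssim BR^{-m}$ outliers at level $R$. Outliers with $|x(q)-c_P|<2\Lambda\delta$ contribute $\lesssim\delta^2$ to (14). The others contribute $\lesssim K^{-1}\sum_{R\ge\Lambda\delta}R^{2-m}\lesssim\delta^2$, because $m>2$.

**Step 2: removing harmless edges.** The function $D$ is the multilinear interpolation of its values at lattice vectors. By (4), it suffices to bound

$$D(s)=\frac1n\sum_q|\Delta x(q)|^2,\qquad\Delta x(q)=x(q+s)-x(q),$$

for a lattice vector $s$ with $|s|_\infty\le\kappa h$. Call $(q,q+s)$ an *edge*.

At most $d\kappa B$ edges leave a given tile, and at most as many enter it. Adjacent tiles satisfy $|c_P-c_{P'}|\lesssim\sigma_P+\sigma_{P'}$ by Lemma 1(b). By (14) and Lemma 1(a), edges joining different tiles therefore contribute $\lesssim\kappa F+\delta^2$ to $D(s)$.

For an edge inside a tile with an outlier endpoint, the endpoint farther from $c_P$ is an outlier. Such edges contribute $\lesssim\delta^2$, by (14).

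For every other edge, $x(q)$, $x(q+s)$ and $y(q)$ are within $C\sigma_P$ of $c_P$. Ignore tiles with $\sigma_P=0$, and group the rest by the power of two $\sigma\le1$ with $\sigma/2<\sigma_P\le\sigma$. Groups with $\sigma<\delta/\kappa$ contribute $\lesssim\delta^2/\kappa^2$. Edges with $|\Delta x|\le\kappa\sigma$ contribute $\lesssim\kappa^2F$. Remove all the edges counted so far.

**Step 3: reserving partners.** Fix a remaining group and put $\rho=\kappa^2\sigma$. Classify observations $x$ by the integer vector

$$\big(\lfloor\langle u_i,x\rangle/\rho\rfloor\big)_{i\le k}.$$

Two observations in one class are within $2\rho$ of each other, by Assumption 2. The *type* of an edge is the ordered pair of classes of its endpoints. Covering the data by balls of radius $\sigma$ shows that the group has at most $N_0\sigma^{-m}(C/\kappa^2)^{2k}$ types.

For each type, fix the increment $w_*=\Delta x$ of one of its edges. *Reserve* the $(3^d+1)B$ edges of that type with the smallest values of $\langle y(q),w_*\rangle$, or all of its edges if there are fewer. Over all groups, reserved edges contribute at most

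$$C_\kappa K^{-1}\sum_{\sigma\ge\delta/\kappa}\sigma^{2-m}\le C'_\kappa\delta^2 .$$

**Step 4: the unreserved edges.** Fix a tile $P$ of the group and an index $i$. Consider the unreserved edges $(q,q+s)$ in $P$ with $\langle u_i,\Delta x(q)\rangle\ge\frac12|\Delta x(q)|$. There are at most $B$ of them. Each can therefore be given its own reserved edge $(q',q'+s)$ of the same type, with $q'+s$ outside $3P$.

Pair $q$ with $q'+s$, and put $w=x(q'+s)-x(q)$. Then

$$|w-\Delta x(q)|\le2\rho,\qquad|w-w_*|\le4\rho,\qquad\rho\le\kappa|\Delta x(q)| .$$

For $\kappa\le1/16$, these give $|w|\ge\frac12|\Delta x(q)|$ and $\langle u_i,w\rangle\ge|w|/4$. Also $|y(q')-y(q)|\lesssim\sigma$, since $x(q)$ and $x(q')$ lie in one class. Now write

$$\begin{aligned}\langle y(q'+s)-y(q),w\rangle={}&\langle y(q'+s)-y(q'),w\rangle\\&+\langle y(q')-y(q),w-w_*\rangle\\&+\langle y(q')-y(q),w_*\rangle .\end{aligned}$$

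The first term is $\lesssim\kappa\sigma|w|$ by Lemma 1(b). The second is $\lesssim\sigma\rho\lesssim\kappa\sigma|w|$. The third is nonpositive by the choice of reserved edges. The sum is thus at most $C_2\kappa\sigma|w|$, with $C_2\ge1$ independent of $\kappa$.

Let $\varepsilon$ be the power of two in $[8C_2\kappa\sigma,16C_2\kappa\sigma)$. It is at least $\delta$, and it is at most $1$ if $\kappa_0$ is small. Lemma 2 gives $\sum|\Delta x(q)|\lesssim\kappa\sigma B$.

Sum over the $k$ directions and use $|\Delta x|\lesssim\sigma$. The unreserved edges of $P$ then satisfy $\sum|\Delta x|^2\lesssim\kappa\sigma_P^2B$. By Lemma 1(a), they contribute $\lesssim\kappa F$ in total. Altogether,

$$D(s)\le C\kappa F+C_\kappa\delta^2 .\qquad∎$$

### A.6 Proof of Theorem 2

Put $\ell_0=1$ and $\ell_j=h_j^{-2d/m}F_{h_j}(\pi_{j-1})$, the normalized loss at the start of stage $j$. By (3) and Proposition 3,

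$$\ell_{j+1}\le CM^{2d/m-1}\ell_j+C_M .$$

For $j=0$ this needs no stability, since all fitted losses are at most $1$. For large $M$ the sequence is bounded by a constant $C'_M$. Together with (2) and (3), this proves the rate.

Each stage thus starts with loss at most $C'_M\delta^2$. Each accepted move removes more than $\delta^2/K$, and refitting does not increase the loss. There are therefore at most $C'_MK$ moves, each with at most $n/K$ exchanges. ∎

### A.7 Proof of Proposition 4

We identify $\mathbb R^2$ with $\mathbb C$. The examples in (a) and (b) are rescaled at the end to have diameter at most $1$, which changes only the constants.

The operator $A_h^2$ followed by averaging over sites commutes with lattice translations. A lattice character $x$ is therefore an eigenvector, with eigenvalue $a=\|A_hx\|^2$.

**(a)** Let $x(q)=e^{2\pi\mathrm i\nu q_1}$ with $\nu=\lfloor1/(16h)\rfloor$, so that $\frac1{32}\le\nu h\le\frac1{16}$. Then $y=ax$ and $F_h=1-a$.

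For $|s_1|\le h$, the function $D/2$ is the piecewise linear interpolation of $1-\cos(2\pi\nu s_1)$, which is convex on this range. By (4),

$$c\le F_h\le1-\cos(\pi/8)<\tfrac16 .$$

Add any $\eta=v\mathbf 1_{2P}$ to the generator, and replace $x$ by any rearrangement $x'$. Since $\|x'\|=\|x\|$, (1) shows that the loss changes by

$$\|\eta\|^2-2\langle x'-x,A_h\eta\rangle+a\|x'-x\|^2\ \ge\ \|\eta\|^2-\|A_h\eta\|^2/a .$$

Direct integration gives $\|A_h\eta\|^2=(5/6)^d\|\eta\|^2$. As $a>5/6$, the change is nonnegative.

**(b)** Index sites by their corners $q\in L^{-1}\mathbb Z^d$, and let

$$x(q)=\big(e^{2\pi\mathrm iq_1},\dots,e^{2\pi\mathrm iq_d},(-1)^{Lq_1}\big).$$

When $hL$ is even, $A_h$ annihilates the last coordinate. Hence $F_h\ge1$, and

$$y(q)=a\big(e^{2\pi\mathrm iq_1},\dots,e^{2\pi\mathrm iq_d},0\big)\quad\text{with }a>0 .$$

The first $d$ coordinates distinguish the sites. By the Cauchy–Schwarz inequality, $x$ is the unique rearrangement maximizing $\langle x',y\rangle$. There are finitely many permutations, so it remains optimal for all nearby generators. Near $G_\pi$, the function $\bar{\mathcal L}_h$ is then the strictly convex quadratic (1).

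**(c)** Place half the observations at each of two points at distance $1$. Squared distances then equal distances, so $D$ itself is subadditive. Its mean over the torus is $1/2$. Every shift is a sum of $1/h$ shifts of sup-norm at most $h$, and hence $\sup_{|s|_\infty\le h}D(s)\ge h/2$. Lemma 1(a) gives $F_h\gtrsim h$. ∎

## B EXTENDED RELATED WORK

**Assignment and regression.** Bojanowski & Joulin (2017) match data to fixed targets by block reassignment. Chen et al. (2019) train generators by alternating semi-discrete transport with regression. No et al. (2021) exclude spurious stationary points for an adversarial objective with an infinitely wide generator. Here the transport cost is exact and the generator has only about $K$ effective degrees of freedom.

**Point clouds.** For $N$ free points, Mérigot et al. (2021) exhibit critical points of high energy. They also prove a squared error $O(N^{-1/m})$ after one Lloyd step from a well-separated cloud. Portales et al. (2024) prove convergence of the iterates to a critical point. Neither result concerns which latent point receives which output, and that is what governs sampling between lattice points.

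**Self-organizing maps.** Shrinking a neighborhood during training is standard for the maps of Kohonen (1982), and Luttrell (1990) interpreted the neighborhood as noise on the code. Barthel et al. (2023) combine such a schedule with linear assignment as a heuristic for grid layouts. The instability of unfolded configurations was shown for Kohonen maps by Ritter & Schulten (1988), for planar principal curves by Duchamp & Stuetzle (1996), and for segments under the sliced Wasserstein loss by Vauthier et al. (2025). The exponent $2d/m$ is the one suggested by recursive partitioning of the data. Our contribution is that every path of local minimizers attains it.

**Sources of the proof ideas.** The principle that stability yields a bounded-variation estimate appears for nonlocal minimal surfaces in Cinti et al. (2019), in a setting without marginal constraints. Step 1 of Appendix A.3 localizes the monotonicity argument of Bouchitté et al. (2007). Step 4 is related to the stability estimates for Kantorovich potentials of Delalande & Mérigot (2023). The recursion across scales is a Campanato-type iteration.
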